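# Crank–Nicolson error estimates for box-constrained parabolic optimal control problems with boundary and point controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The postprocessed Petrov–Galerkin Crank–Nicolson scheme is analyzed for a linear-quadratic parabolic control problem with time-independent box constraints and a control operator that may be unbounded, of order $\sigma\in[0,3/2]$. For data that are sufficiently regular in time and grids graded toward both ends of the time interval, we prove second order convergence in time if $\sigma<1$. If the tracking term is evaluated by the midpoint rule, the same holds for $\sigma<3/2$. At the respective endpoints the order is $2-\varepsilon$. The results cover Neumann, Dirichlet, and point controls, are uniform in the spatial mesh size, and need no assumption on the active sets. Counterexamples show that neither threshold can be raised.

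**Key words.** optimal control, control constraints, boundary control, point control, Crank–Nicolson scheme, error estimates

**AMS subject classifications.** 49M25, 49J20, 65M15, 65M60

## 1. Introduction

In this paper, we determine how singular a control operator may be if the Crank–Nicolson scheme is to approximate a box-constrained optimal control with second order in time. The model problem reads:

$$\text{Minimize } J(q,u)=\frac12\int_0^T\|u-\hat u\|_{L^2(\Omega)}^2\,dt+\frac\alpha2\int_0^T|q|_U^2\,dt \tag{1.1a}$$

subject to

$$\partial_tu+Au=f+Gq,\qquad u(0)=u_0, \tag{1.1b}$$

and

$$q^a\le q\le q^b. \tag{1.1c}$$

Here $\alpha>0$, $A$ is $-\Delta$ with Dirichlet conditions or $-\Delta+1$ with Neumann conditions, and $G$ may act in the domain, on its boundary, or at points.

Meidner and Vexler [10, Theorem 6.2] discretized (1.1) by the cG(1)cG(1) method and applied a postprocessing step in the spirit of [11]. They proved

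$$\|\bar q-\tilde q_{kh}\|_{L^2(0,T;U)}=\mathcal O(k^2+h^2) \tag{1.2}$$

for $Gq=\sum_{i=1}^Dq_ig_i$ with $g_i\in H^1_0(\Omega)$, assuming compatible data, a quasi-uniform time grid, and a structural condition on the active sets. Von Daniels, Hinze, and Vierling [2] avoided the last condition by exchanging trial and test spaces, again for $g_i\in H_0^1(\Omega)$. Nonsmooth domains are treated in [3]. Springer and Vexler [15] reached essentially third order with dG(1) and smooth actuators.

For constrained problems with unbounded $G$, the temporal orders known to us are considerably lower. For point controls, Leykekhman and Vexler proved $\mathcal O(k+h^2)$ in two dimensions [6, 8] and $\mathcal O(k^{1/2}+h)$ in three [7], up to logarithms. For Dirichlet control, Liang, Gong, and Xie [9] obtained $\mathcal O(k^{1/4}+h^{1/2})$ on polytopes and the temporal order $3/4-\varepsilon$ on smooth domains. These papers use dG(0) and need less temporal regularity of the data than we do. For a one-dimensional problem in which only the control is discretized, Rösch [12] obtained the order $3/2$.

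Our main result, Theorem 6.1, extends (1.2) to unbounded control operators, measured by an order $\sigma$ (Assumption 1). We treat the scheme of [10], called the *exact scheme* because it integrates the tracking term exactly. We also treat the *midpoint scheme*, which differs only in using the midpoint rule for that term; cf. [1] for unconstrained problems. Under Assumptions 1–3 and the grid conditions of Theorem 6.1, the errors are as follows.

| Control | $\sigma$ | Exact scheme | Midpoint scheme |
|---|---|---|---|
| $g_i\in L^2(\Omega)$, or distributed | $0$ | $k^2+h^2$ | $k^2+h^2$ |
| Neumann | $1/2$ | $k^2+h^{3/2}$ | $k^2+h^{3/2}$ |
| points, $n=2$ | $1$ | $k^{2-\varepsilon}+h^{2-\varepsilon}$ | $k^2+h^{2-\varepsilon}$ |
| points, $n=3$ | $3/2$ | not covered | $k^{2-\varepsilon}+h^{1-\varepsilon}$ |
| Dirichlet | $3/2$ | not covered | $k^{2-\varepsilon}+h^{1/2}$ |

The first row recovers (1.2) without the active set condition and without quasi-uniformity in time. The other rows use graded grids, still with $\mathcal O(1/k)$ steps, and require $\hat u\in H^2(0,T;L^2(\Omega))$. The spatial orders for point controls also need simplicial meshes and $\hat u\in L^2(0,T;H_0^1(\Omega))$. The contribution lies in the temporal orders; we do not claim that the spatial orders are new or optimal.

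Both thresholds are sharp. For a point control in three dimensions, the error can be at least $ck^2|\ln k|^{1/2}$ (Theorem 7.1). For each $\sigma\in(1,3/2)$, the error of the exact scheme can be at least $ck^{1+1/\sigma}$ on grids on which the midpoint scheme is of second order (Theorem 7.2). Whether the exact scheme attains $k^2$ at $\sigma=1$ is left open.

The regularity $\bar u\in H^2(0,T;L^2(\Omega))$, on which [2, 10] rely, is in general not available for unbounded $G$. We instead estimate scalar equations with an explicit decay in the spectral parameter, and sum these estimates against $G$. Two borrowed tools enter: truncation preserves functions whose second derivative is a measure (Savaré [13]), and Lipschitz maps can be interpolated (Tartar [16]). We prove the versions that we need.

Sections 2 and 3 describe the problem and its discretization. Sections 4 and 5 contain stability and error estimates for the scalar equations. The main result is proved in section 6, and the counterexamples are given in section 7.

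## 2. Continuous problem

Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a bounded convex polygon or polyhedron, $I=(0,T)$, and $H=L^2(\Omega)$. We take either $V=H_0^1(\Omega)$ with $(v,w)_V=(\nabla v,\nabla w)$, or $V=H^1(\Omega)$ with $(v,w)_V=(\nabla v,\nabla w)+(v,w)$. The associated operator $A$ satisfies $D(A)\subset H^2(\Omega)$; see [4, section 3.2]. Its smallest eigenvalue is $\lambda_*>0$.

Let $U=L^2(\Xi,\mu)$ with a finite Borel measure $\mu$ on a compact metric space $\Xi$; this includes $U=\mathbb R^D$. Set $Q=L^2(I,U)$. The norms of $H$, $L^2(I,H)$, $U$, and $Q$ are denoted by $\|\cdot\|$, $\|\cdot\|_I$, $|\cdot|$, and $|\cdot|_I$.

The bounds $q^a\le q^b$ are measurable functions on $\Xi$, independent of $t$ and possibly infinite. We put $P_{\rm ad}q=\max(q^a,\min(q^b,q))$ and suppose $P_{\rm ad}0\in U$.

**Assumption 1.** *For some $\sigma\in[0,3/2]$, the linear map $G^*\colon D(A)\to U$ satisfies*

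$$|G^*v|\le C\|v\|^{1-\sigma/2}\|Av\|^{\sigma/2}. \tag{2.1}$$

A dyadic decomposition of the spectrum shows that then $|G^*v|\le C_s\|A^{s/2}v\|$ for all $s>\sigma$.

*Example 2.1.* By the trace and Agmon inequalities, (2.1) holds in the following cases.

(a) $G^*\colon H\to U$ is bounded, and $\sigma=0$. This includes the setting of [10].

(b) Neumann control: $V=H^1(\Omega)$, $U=L^2(\partial\Omega)$, $G^*v=v|_{\partial\Omega}$, and $\sigma=1/2$.

(c) Point control, and more generally control on a compact set $\Xi\subset\Omega$: $V=H_0^1(\Omega)$, $G^*v=v|_\Xi$, and $\sigma=n/2$.

(d) Dirichlet control: $V=H_0^1(\Omega)$, $U=L^2(\partial\Omega)$, $G^*v=-\partial_nv$, and $\sigma=3/2$.

**Assumption 2.** *We have $u_0\in V$ and $f\in H^1(I,H)$. If $\sigma=0$, then $\hat u\in H^1(I,H)$ and $\hat u(T)\in V$. If $\sigma>0$, then $\hat u\in H^2(I,H)$ and $\hat u(T)\in H^1(\Omega)$.*

Let $S^*r$ be the solution of $-\partial_tz+Az=r$, $z(T)=0$. The operator $G^*S^*\colon L^2(I,H)\to Q$ is bounded, and we denote its adjoint by $SG$. The very weak solution of (1.1b) is $u(q)=u^0+SGq$, where $u^0\in H^1(I,H)\cap L^2(I,D(A))$ is the state for $q=0$. With $z(q)=S^*(u(q)-\hat u)$, the unique solution of (1.1) is characterized by

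$$\bar q=P_{\rm ad}\bar w,\qquad \bar w=-\alpha^{-1}G^*z(\bar q).$$

## 3. Discretization

### 3.1. Time grids

Let $0=t_0<\dots<t_M=T$ with $M\ge3$. The cells $I_m=(t_{m-1},t_m]$ have lengths $k_m$ and midpoints $t_m^*$. We set $k=\max k_m\le1$, $k_{\min}=\min k_m$, and

$$\rho(t)=\min(t,T-t),\qquad\rho_m=\sup_{I_m}\rho .$$

With a fixed $\kappa\ge1$, we consider the conditions

(i) $\kappa^{-1}\le k_m/k_{m+1}\le\kappa$;

(ii)$_\gamma$ $k_m\le\kappa k\rho_m^\gamma$;

(iii) $\sum_m|k_{m+1}-k_m|\le\kappa k$ and $k_{\min}\ge k^\kappa/\kappa$.

Condition (i) is always assumed, and (ii)$_0$ is void. Up to a change of $\kappa$, (ii)$_\gamma$ implies the same condition for smaller $\gamma$. For $0\le\gamma<1$ and even $M$, the grid $t_m=T-t_{M-m}=\frac T2(2m/M)^{1/(1-\gamma)}$, $m\le M/2$, satisfies all three conditions, with $k\le C/M$.

We denote by $P_k$ the $L^2$ projection onto cellwise constants and by $i_k$ the piecewise linear interpolation at the nodes $t_m$. For cellwise constant $v$, the function $\pi_kv$ interpolates $v$ linearly between consecutive midpoints and is extended linearly to $[0,t_1^*]$ and $[t_M^*,T]$, as in [10, (3.12)].

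### 3.2. Discretization in space

Let $V_h\subset V$ be the space of (bi-/tri-)linear elements on a shape-regular mesh of size $h\le1/2$. Let $P_h$ and $R_h$ be the $L^2$ and Ritz projections, and let $A_h$ be the discrete counterpart of $A$. Recall that $\|v-R_hv\|\le Ch^2\|Av\|$.

**Assumption 3.** *The projections $P_h$ are uniformly bounded on $V$. If $\sigma>0$, the meshes are quasi-uniform, and $G^*$ has a linear extension to $D(A)+V_h$ with*

$$|G^*(v-R_hv)|\le Ch^{2-\sigma}\|Av\|\qquad\forall v\in D(A). \tag{3.1}$$

On quasi-uniform meshes this holds in all cases of Example 2.1, with $G^*$ given on $V_h$ by the same formula. Indeed, (3.1) follows from the standard $L^2$, $H^1$, and $L^\infty$ estimates for $H^2$ functions and from trace inequalities. In case (d) the boundary values are thus imposed weakly, unlike in [9].

Let $(\lambda_j,\varphi_j)$ be the orthonormal eigenpairs of $A_h$. Note that $\lambda_j\ge\lambda_*$.

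**Lemma 3.1.** *For $v_h\in V_h$, it holds that $|G^*v_h|\le C\|v_h\|^{1-\sigma/2}\|A_hv_h\|^{\sigma/2}$. Consequently,*

$$|G^*v_h|\le C_s\|A_h^{s/2}v_h\|\qquad\text{if }s>\sigma\text{ or }s=\sigma=0. \tag{3.2}$$

*Proof.* Let $\sigma>0$ and $v=A^{-1}A_hv_h$. Then $R_hv=v_h$, and $h^2\|A_hv_h\|\le C\|v_h\|$ implies $\|v\|\le C\|v_h\|$. Now apply (2.1) to $v$ and (3.1) to $v-v_h$. A dyadic decomposition gives (3.2). ∎

Let $G_h\colon U\to V_h$ be the adjoint of $G^*|_{V_h}$. Replacing $A,G,f,u_0$ by $A_h,G_h,P_hf,P_hu_0$ defines the spatially discrete problem. Its quantities are denoted by $S_h^*$, $u_h(q)$, $u_h^0$, $z_h(q)$, and $\bar q_h=P_{\rm ad}\bar w_h$.

### 3.3. Discrete problems and postprocessing

The cG(1)cG(1) state $u_{kh}(q)$ is the continuous, piecewise linear, $V_h$-valued function with

$$\partial_tu_{kh}+A_hP_ku_{kh}=P_k(P_hf+G_hq),\qquad u_{kh}(0)=P_hu_0 .$$

For $\chi\in\{0,1\}$, let $\bar q_{kh}$ minimize

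$$\tfrac12\|P_k(u_{kh}(q)-\hat u)\|_I^2+\tfrac\chi2\|(1-P_k)(u_{kh}(q)-\hat u)\|_I^2+\tfrac\alpha2|q|_I^2$$

subject to (1.1c). The choice $\chi=1$ is the exact scheme, and $\chi=0$ is the midpoint scheme. As in [5], the control is not discretized explicitly, neither in $t$ nor on $\Xi$.

The adjoint $z_{kh}(q)$ is cellwise constant with values in $V_h$ and solves

$$(\partial_t\varphi+A_h\varphi,z_{kh})_I=\big((P_k+\chi(1-P_k))(u_{kh}(q)-\hat u),\varphi\big)_I$$

for all continuous, piecewise linear, $V_h$-valued $\varphi$ with $\varphi(0)=0$. The optimality condition and the postprocessed control are

$$\bar q_{kh}=P_{\rm ad}w_{kh},\qquad w_{kh}=-\alpha^{-1}G^*z_{kh}(\bar q_{kh}),\qquad\tilde q_{kh}=P_{\rm ad}\pi_kw_{kh}.$$

For $\chi=1$, this is the approximation (6.1) of [10].

## 4. Stability estimates

In this section and the next, all functions are scalar functions of $t$. We write $\|\cdot\|_p$ for the $L^p(I)$ norm and $(\cdot,\cdot)_I$ for the bilinear pairing. The parameter $\zeta$ ranges over

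$$\Sigma=\{\zeta\in\mathbb C:\operatorname{Re}\zeta\ge|\zeta|/2,\ |\zeta|\ge\lambda_*/2\},\qquad L:=|\zeta| .$$

Constants are independent of $\zeta$, $k$, and $h$. We set $\delta=0$ if $\sigma=0$ and $\delta=1$ otherwise. The spaces $Z$ and $Y$ are defined by the norms

$$\|w\|_Z^2=\|w\|_2^2+\|\rho^\delta w''\|_2^2,\qquad\|g\|_Y=\|g\|_{H^1}+\int_I\rho^{3/4}\,d|g''|,$$

where $g''$ may be a locally finite measure. Hardy's inequality gives $\|w\|_{H^1}\le C\|w\|_Z$.

Consider the auxiliary system

$$u'+\zeta u=g,\quad u(0)=c,\qquad\quad-z'+\zeta z=u-y,\quad z(T)=0. \tag{4.1}$$

For $c=0$ and $y=0$ we write $u=S_\zeta g$ and $z=K_\zeta g$.

**Lemma 4.1.** *Let $E_\beta=L^{-1}\|\rho^\beta u''\|_2+\|\rho^\beta z''\|_2$. Then*

$$E_0\le C\big\{L^{-1/2}\|g\|_{H^1}+\|y'\|_2+L^{1/2}(|c|+|y(T)|)\big\}, \tag{4.2}$$

$$E_1\le C\big\{L^{-1}(\|g\|_{H^1}+\|y\|_{H^2})+L^{-1/2}(|c|+|y(T)|)\big\}. \tag{4.3}$$

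*If $c=0$ and $y=0$, then*

$$E_\delta\le CL^{-1/2-\delta}\|g\|_Y, \tag{4.4}$$

*and if moreover $g(0)=0$, then*

$$\|u'\|_2+\|\rho^{3/4}u''\|_1\le CL^{-1}\|g\|_Y. \tag{4.5}$$

*Proof.* Convolution with $e^{-\zeta t}$, forward or backward in time, has norm at most $C/L$ on $L^2$ and from finite measures to $L^1$. Its norm from finite measures to $L^2$ is at most $CL^{-1/2}$. From $u'=(g(0)-\zeta c)e^{-\zeta t}+S_\zeta g'$ and $u''=g'-\zeta u'$ we obtain

$$\|\rho^\beta u''\|_2\le C\big\{L^{1/2-\beta}|g(0)-\zeta c|+\|g'\|_2\big\},\qquad\beta=0,1. \tag{4.6}$$

Split $z=z_1-z_2$ according to the right-hand sides $u$ and $y$. The function $z_1''$ solves the backward equation with right-hand side $u''$ and terminal value $-g(T)$. To $z_2$ we apply (4.6) with time reversed. This gives

$$\|z''\|_2\le C\big\{L^{-1}\|u''\|_2+L^{-1/2}|g(T)|+L^{1/2}|y(T)|+\|y'\|_2\big\},$$

and hence (4.2). Next, $\rho z''$ vanishes at $T$ and solves the backward equation with right-hand side $\rho(u''-y'')-\rho'z''$. Thus

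$$\|\rho z''\|_2\le CL^{-1}\big\{\|\rho u''\|_2+\|y''\|_2+\|z''\|_2\big\}, \tag{4.7}$$

and (4.3) follows.

Now let $g\in Y$, $c=0$, $y=0$, and $\beta\in\{3/4,1\}$. Then

$$(\rho^\beta u'')'+\zeta\rho^\beta u''=\rho^\beta g''+\beta\rho^{\beta-1}\rho'u'' ,$$

and the right-hand side is a finite measure. So $\rho^\beta u''$ has a limit at $0$, which vanishes because $u''\in L^2$. For $\beta=1$ we conclude

$$\|\rho u''\|_2\le C\big\{L^{-1/2}\|g\|_Y+L^{-1}\|u''\|_2\big\}\le CL^{-1/2}\|g\|_Y.$$

With (4.2) and (4.7), this proves (4.4). If $g(0)=0$, then $L\|u'\|_2+\|u''\|_2\le C\|g'\|_2$. The identity for $\beta=3/4$ and $\rho^{-1/4}\in L^2$ give (4.5). ∎

The discrete counterpart of $u$ is the continuous piecewise linear function $u_k$ with

$$u_k'+\zeta P_ku_k=P_kg,\qquad u_k(0)=c.$$

For $c=0$ we write $u_k=S_{k,\zeta}g$, and we set $W_\zeta=P_kS_{k,\zeta}$. Integration by parts shows that the transpose $W_\zeta^\top$ is the same operator for the backward equation.

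**Lemma 4.2.** *On any grid, $v=S_{k,\zeta}p$ satisfies*

$$L\|P_kv\|_2+\|v'\|_2+L^{1/2}\|v\|_\infty\le C\|p\|_2,$$

$$L^{1/2}\|P_kv\|_2\le C\|p\|_1,\qquad L\|v\|_\infty\le2\sum_m|p_m|,$$

*where $p_m$ is the mean of $p$ on $I_m$. For real $\zeta$ and $p$, also $\|v'\|_2\le CL^{-1/2}\|p\|_{H^1}$.*

*Proof.* Testing with $\overline{P_kv}$ on $(0,t_m)$ gives

$$\tfrac12|v(t_m)|^2+\operatorname{Re}\zeta\int_0^{t_m}|P_kv|^2\,dt\le\int_I|p|\,|P_kv|\,dt .$$

Together with the equation, this yields the first two estimates. For the third, use $v(t_m)=r_mv(t_{m-1})+(1-r_m)p_m/\zeta$, where $r_m=(2-k_m\zeta)/(2+k_m\zeta)$ has modulus at most one.

In the real case, testing with $v'$ and integrating by parts gives

$$\int_0^{t_m}(v')^2\,dt+\tfrac L2v(t_m)^2\le C\|p\|_{H^1}\|v\|_\infty .$$

Hence $\|v\|_\infty\le CL^{-1}\|p\|_{H^1}$, and the last estimate follows. ∎

Write $v^\perp=v-P_kv$. Since $\|v^\perp\|_2\le C\min(k\|v'\|_2,\|v\|_\infty)$, the lemma implies

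$$\|(S_{k,\zeta}p)^\perp\|_2\le C\min\big\{k,\ L^{-1/2},\ (Lk_{\min})^{-1}\big\}\|p\|_2 . \tag{4.8}$$

Finally, let $\Pi$ be the projection of $\mathbb R$ onto an interval $[q^a(x),q^b(x)]$. The next lemma is a weighted form of the observation in [13]. Its constant does not depend on the interval.

**Lemma 4.3.** *For real $w\in Z$ and $q=\Pi w$, it holds that*

$$\int_I\rho^{3\delta/4}\,d(|w''|+|q''|)\le C\|w\|_Z,\qquad\|q\|_Y\le C(|\Pi0|+\|w\|_Z).$$

*Proof.* The bound for $w''$ follows from the Cauchy–Schwarz inequality. We have $q=w+(q^a-w)_+-(w-q^b)_+$, where terms with infinite bounds are omitted. Let $v$ be one of the two positive parts.

Approximating $s_+$ by smooth convex functions with slopes in $[0,1]$ shows that $v''\ge-|w''|$ in the sense of distributions. Thus $v''$ is a measure with $|v''|\le v''+2|w''|$. For compactly supported Lipschitz $\psi\ge0$, it follows that

$$\int_I\psi\,d|v''|\le\int_I|\psi'||w'|\,dt+2\int_I\psi|w''|\,dt .$$

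For $\delta=1$, take $\psi=(\rho^{3/4}-\varepsilon)_+$ and use $(\rho^{3/4})'\in L^2$. For $\delta=0$, take $\psi=\min(1,(\rho/\varepsilon-1)_+)$ and use $w'\in L^\infty$. Letting $\varepsilon\to0$ proves the first assertion. The second follows because $|q'|\le|w'|$. ∎

## 5. Error estimates for the auxiliary equations

Throughout this section, (ii)$_\gamma$ holds with some $\gamma\in[\delta/2,3/4]$. Let $\ell(t)$ be the distance of $t$ from the set of nodes. By concavity of $\rho$, we have $\ell/k_m\le\min(1,\rho/\rho_m)$ on $I_m$. Therefore

$$k_m\ell\le Ck^2\rho^\delta\quad\text{and}\quad\ell\le Ck\rho^\gamma\qquad\text{on }I_m. \tag{5.1}$$

The Green representation of the interpolation error gives

$$\|v-i_kv\|_{L^\infty(I_m)}\le\int_{I_m}\ell\,d|v''| . \tag{5.2}$$

We define $d(v)=P_k(v-i_kv)$ and $j(w)=\Pi P_kw-P_k\Pi w$.

### 5.1. Supercloseness of cell means

**Lemma 5.1.** *For $v\in Z$ and real $w\in Z$, it holds that*

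$$\|d(v)\|_2+\|v-\pi_kP_kv\|_2\le Ck^2\|\rho^\delta v''\|_2,$$

$$\|j(w)\|_1\le Ck^2\|w\|_Z .$$

*If $\gamma=3/4$, then also $\sum_m|j(w)_m|\le Ck\|w\|_Z$.*

*Proof.* By (5.2) and (5.1),

$$\|v-i_kv\|_{L^2(I_m)}\le\|k_m\ell v''\|_{L^2(I_m)}\le Ck^2\|\rho^\delta v''\|_{L^2(I_m)} .$$

By (i), the same argument applies to the union of $I_m$ and its neighbors. The operator $\pi_kP_k$ reproduces affine functions and is uniformly bounded from $L^2$ of that union to $L^2(I_m)$. This proves the first estimate.

With $q=\Pi w$, the Lipschitz continuity of $\Pi$ and (5.2) give

$$|j(w)_m|\le|(P_kw)_m-w(t_m^*)|+|q(t_m^*)-(P_kq)_m|\le2\int_{I_m}\ell\,d(|w''|+|q''|).$$

The remaining estimates follow from (5.1) and Lemma 4.3. ∎

The next lemma is a weighted scalar version of the supercloseness results [10, Lemma 5.3] and [2, Corollary 4.3].

**Lemma 5.2.** *The solutions of (4.1) satisfy*

$$u_k=i_ku+\zeta S_{k,\zeta}d(u),\qquad\|W_\zeta^\top(u_k-y)-P_kz\|_2\le Ck^2E_\delta . \tag{5.3}$$

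*Proof.* Since $(i_ku)'=P_ku'$, we have $(i_ku)'+\zeta P_ki_ku=P_kg-\zeta d(u)$. This proves the identity. With Lemma 4.2, it follows that $\|P_k(u_k-u)\|_2\le C\|d(u)\|_2$. Reversing time gives $\|W_\zeta^\top(u-y)-P_kz\|_2\le C\|d(z)\|_2$. The left-hand side of the asserted inequality is therefore at most $C\{L^{-1}\|d(u)\|_2+\|d(z)\|_2\}$, and Lemma 5.1 applies. ∎

### 5.2. The additional terms of the exact scheme

Define $N_\zeta g$ and $\nu$ by requiring, for all $p\in L^2(I)$,

$$(N_\zeta g,p)_I=\big((S_{k,\zeta}g)^\perp,(S_{k,\zeta}p)^\perp\big)_I,\qquad(\nu,p)_I=\big((u_k-y)^\perp,(S_{k,\zeta}p)^\perp\big)_I .$$

By (4.8),

$$\|N_\zeta\|_{L^2\to L^2}\le C\min\{k^2,\ L^{-1},\ (Lk_{\min})^{-2}\}. \tag{5.4}$$

**Lemma 5.3.** *Let $\gamma=3/4$. Then $\|N_\zeta1\|_2\le Ck^2L^{-1}$, and for real $w\in Z$,*

$$\|N_\zeta\Pi P_kw\|_2\le Ck^2L^{-1}(|\Pi0|+\|w\|_Z).$$

*Proof.* (i) Let $u=S_\zeta1=(1-e^{-\zeta t})/\zeta$. The grid conditions imply $k_1\le Ck^4$, and $k_m\le Ckt^{3/4}$ on $I_m$ for $m\ge2$. Using $|u|\le2/L$ on $I_1$, we obtain

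$$\|(i_ku)^\perp\|_2\le Ck_1^{1/2}L^{-1}+Ck\|t^{3/4}u'\|_2\le CkL^{-1},$$

$$\|d(u)\|_2\le Ck_1^{1/2}L^{-1}+Ck^2\|t^{3/2}u''\|_2\le Ck^2L^{-1}.$$

By Lemma 4.2, $\|\zeta S_{k,\zeta}d(u)\|_\infty\le Ck^2L^{-1/2}$. Insert the identity in (5.3) into the definition of $N_\zeta1$. Use the bound $k$ from (4.8) for the first summand and the bound $L^{-1/2}$ for the second. This proves the first assertion.

(ii) Let $q=\Pi w$ and $g=q-q(0)$, so that $\Pi P_kw=q(0)+P_kg+j(w)$. The constant is covered by step (i). For $u=S_\zeta g$, Lemma 4.2, (5.1), (5.2), and (4.5) give

$$\|(i_ku)^\perp\|_2+\|\zeta S_{k,\zeta}d(u)\|_\infty\le Ck\big\{\|u'\|_2+\|\rho^{3/4}u''\|_1\big\}\le CkL^{-1}\|g\|_Y .$$

Lemmas 4.2 and 5.1 give $\|S_{k,\zeta}j(w)\|_\infty\le CkL^{-1}\|w\|_Z$. We conclude with the bound $k$ from (4.8) and Lemma 4.3. ∎

**Lemma 5.4.** *For real $\zeta$ and real data, it holds that*

$$\|\nu\|_2\le Ck^2\big\{L^{1/2}|c|+\|g\|_2+\|y'\|_2\big\}, \tag{5.5}$$

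$$\|\nu\|_2\le C(Lk_{\min})^{-1}\big\{|c|+\|g\|_2+\|y\|_2\big\}. \tag{5.6}$$

*If $\gamma=3/4$ and (iii) holds, then*

$$\|\nu\|_2\le Ck^2\big\{|c|+L^{-1/2}(\|g\|_{H^1}+\|y\|_{H^2})\big\}. \tag{5.7}$$

*Proof.* We have $u_k=c+S_{k,\zeta}(g-\zeta c)$. Lemma 4.2 gives $\|u_k'\|_2\le C\{L^{1/2}|c|+\|g\|_2\}$ and $\|u_k\|_\infty\le C\{|c|+\|g\|_2\}$. With (4.8), this proves (5.5) and (5.6).

In (5.7), the contribution of $c$ is $-\zeta cN_\zeta1$, which is covered by Lemma 5.3. The contribution of $g$ is covered by the last estimate of Lemma 4.2. For $y$, let $v=S_{k,\zeta}p$. Integration by parts on each cell and the mean value theorem give points $\xi_m\in\bar I_m$ with

$$(y^\perp,v^\perp)_I=\tfrac1{12}\sum_mk_m^2\,y'(\xi_m)\,\big(v(t_m)-v(t_{m-1})\big).$$

Summation by parts and (iii) bound this by $Ck^2\|y\|_{H^2}\|v\|_\infty\le Ck^2L^{-1/2}\|y\|_{H^2}\|p\|_2$. ∎

## 6. Error analysis for the control problem

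We can now state the main result.

**Theorem 6.1.** *Let Assumptions 1–3 and the grid condition (i) hold, and let $\varepsilon>0$.*

*(a) If $\sigma=0$, then both schemes satisfy $|\bar q-\tilde q_{kh}|_I\le C(k^2+h^2)$.*

*(b) If $0<\sigma\le3/2$ and (ii)$_{1/2}$ holds, then the midpoint scheme satisfies*

$$|\bar q-\tilde q_{kh}|_I\le\begin{cases}C(k^2+h^{2-\sigma}),&\sigma<3/2,\\ C_\varepsilon(k^{2-\varepsilon}+h^{1/2}),&\sigma=3/2.\end{cases}$$

*(c) If $0<\sigma\le1$ and (ii)$_{3/4}$ and (iii) hold, then the exact scheme satisfies*

$$|\bar q-\tilde q_{kh}|_I\le\begin{cases}C(k^2+h^{2-\sigma}),&\sigma<1,\\ C_\varepsilon(k^{2-\varepsilon}+h),&\sigma=1.\end{cases}$$

*In Example 2.1(c), with simplicial meshes and $\hat u\in L^2(I,V)$, the spatial term can be replaced by $C_\varepsilon h^{4-n-\varepsilon}$. The constants depend on $\alpha$ and the data, but not on $k$ or $h$.*

*Proof.* Combine Theorems 6.7 and 6.8 below. ∎

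### 6.1. The error due to time discretization

Set $G_j=G^*\varphi_j\in U$ and $T_jp=(p,G_j)_UG_j$. The coefficients of $u_h(q)$ and $z_h(q)$ in the basis $(\varphi_j)$ solve (4.1) with

$$\zeta=\lambda_j,\qquad g=(f,\varphi_j)+(q,G_j)_U,\qquad c=(u_0,\varphi_j),\qquad y=(\hat u,\varphi_j).$$

Testing the discrete adjoint equation with $(S_{k,\lambda_j}p)\varphi_j$ shows that the coefficients of $z_{kh}(q)$ are $W_{\lambda_j}^\top(u_k-y)+\chi\nu$. Hence

$$G^*z_h(q)=Kq+b,\qquad G^*z_{kh}(q)=K_kq+b_k+\chi(Nq+G^*\nu_h), \tag{6.1}$$

where

$$K=\sum_jT_jK_{\lambda_j},\qquad K_k=\sum_jT_jW_{\lambda_j}^\top W_{\lambda_j},\qquad N=\sum_jT_jN_{\lambda_j}.$$

These three operators are symmetric and positive semidefinite on $Q$. The remaining terms belong to $q=0$: $b$ and $b_k$ are the images under $G^*$ of $z_h(0)$ and of the midpoint adjoint, and $\nu_h$ has the coefficients $\nu$.

We fix $\theta=1$ if $\sigma<3/2$, and any $\theta\in(0,1)$ if $\sigma=3/2$. In all cases,

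$$a:=2(1-\theta)+\theta(\tfrac12+\delta)>\sigma .$$

For $U$-valued functions, $\|v\|_Z$ denotes the $L^2(\Xi)$ norm of $x\mapsto\|v(\cdot,x)\|_Z$. On $Q$ and its complexification $Q_{\mathbb C}$, we define

$$\mathcal K_\tau(w)=\inf_v\big\{|w-v|_I+\tau\|v\|_Z\big\},\qquad[w]=\sup_{0<\tau\le1}\tau^{-\theta}\mathcal K_\tau(w).$$

Since $\mathcal K_\tau(w)\le|w|_I=\mathcal K_1(w)$, the norm $[\,\cdot\,]$ dominates $|\cdot|_I$ and is lower semicontinuous on $Q_{\mathbb C}$. For $\theta=1$ it equals $\|\cdot\|_Z$, by weak compactness.

**Lemma 6.2.** *Let $\Psi\colon Q\to Q_{\mathbb C}$ have Lipschitz constant $M_0$, and let $|\Psi0|_I\le M_0$. If $|\Psi v|_I\le M_1(1+\|v\|_Z)$ for all $v$, then*

$$|\Psi w|_I\le M_0^{1-\theta}M_1^\theta(1+[w]).$$

*If $\|\Psi v\|_Z\le M_1(1+\|v\|_Z)$ for all $v$, the same bound holds for $[\Psi w]$.*

*Proof.* Let $\mathcal N\le|\cdot|_I$ be a norm with $\mathcal N(\Psi v)\le M'(1+\|v\|_Z)$. If $M'\le M_0$, then $\mathcal N(\Psi w)\le M_0\mathcal K_{M'/M_0}(w)+M'$. Otherwise, use $\mathcal N(\Psi w)\le M_0(1+|w|_I)$. In both cases,

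$$\mathcal N(\Psi w)\le M_0^{1-\theta}(M')^\theta(1+[w]).$$

Apply this with $\mathcal N=|\cdot|_I$ and $M'=M_1$, and with $\mathcal N=\mathcal K_\tau$ and $M'=\tau M_1$. ∎

The following lemma transfers the scalar estimates to the control problem. The complex parameter is needed only here, because $U$ may be infinite dimensional.

**Lemma 6.3.** *Let $\|\cdot\|_*$ be $|\cdot|_I$ or $[\,\cdot\,]$. Let $\Phi\colon\{\operatorname{Re}\zeta>0\}\to Q_{\mathbb C}$ be holomorphic with $\|\Phi(\zeta)\|_*\le M_2|\zeta|^{-s}$ on $\Sigma$, where $s>\sigma$. Then, for $\Lambda\ge\lambda_*$,*

$$\Big\|\sum_{\lambda_j\ge\Lambda}T_j\Phi(\lambda_j)\Big\|_*\le C_sM_2\Lambda^{\sigma-s}.$$

*Proof.* Put $\Lambda_i=(5/4)^i\Lambda$. The disc $|\zeta-\Lambda_i|\le\Lambda_i/2$ lies in $\Sigma$. The balls of $\|\cdot\|_*$ are closed, convex, and balanced. Cauchy's formula therefore bounds the Taylor coefficients of $\Phi$ at $\Lambda_i$ by

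$$\|\Phi_l\|_*\le CM_2\Lambda_i^{-s}(\Lambda_i/2)^{-l}.$$

By Lemma 3.1, $G^*$ has norm at most $C\Lambda_i^{\sigma/2}$ on the span of the $\varphi_j$ with $\lambda_j<\Lambda_{i+1}$. Thus

$$\Big\|\sum_{\Lambda_i\le\lambda_j<\Lambda_{i+1}}(\lambda_j-\Lambda_i)^lT_j\Big\|_{U\to U}\le C\Lambda_i^\sigma(\Lambda_i/4)^l .$$

An operator on $U$ acts on $\|\cdot\|_*$ with at most its own norm. Summation over $l$ and $i$ gives the assertion. ∎

With $s=2$, we see that $K$ and $K_k$ are uniformly bounded on $Q$. Comparing the cost with that of $P_{\rm ad}0$ then gives $|\bar q_h|_I\le C$.

**Lemma 6.4.** *If (ii)$_{\delta/2}$ holds, then $[b]\le C$ and $|b_k-P_kb|_I\le Ck^{2\theta}$.*

*Proof.* Let $\eta=(1-\theta)/4$. Take $s=0$ if $\sigma=0$. Otherwise, choose $s\in(0,3/2)$ with $s+2\eta>\sigma$.

For $0\le r<1/4$ we have $H^1(\Omega)\subset H^{2r}(\Omega)=D(A^r)$. By Assumption 3 and interpolation, $P_h$ is uniformly bounded from $D(A^r)$ to $D(A_h^r)$ for $0\le r\le1/2$. Let $z_j$ be the coefficients of $z_h(0)$, and let $E_{\delta,j}$ be the corresponding quantities from Lemma 4.1. Assumption 2, together with (4.2) if $\sigma=0$ and (4.3) otherwise, yields

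$$\sum_j\lambda_j^s\big(\|z_j\|_2^2+E_{\delta,j}^2\big)\le C. \tag{6.2}$$

For $0<\tau\le1$, split $b$ and $b_k$ at the eigenvalue threshold $\Lambda=\tau^{-4}$. For $v_h$ in the lower part of the spectrum, (3.2) gives

$$|G^*v_h|\le C\Lambda^\eta\|A_h^{s/2}v_h\|=C\tau^{\theta-1}\|A_h^{s/2}v_h\| .$$

For $v_h$ in the upper part, Lemma 3.1 gives

$$|G^*v_h|\le C\Lambda^{-1/4}\|A_hv_h\|=C\tau\|A_hv_h\| .$$

Both $z_h(0)$ and the midpoint adjoint are bounded in the norm $\|A_h\cdot\|_I$; for the latter, see Lemma 4.2. Hence the upper parts of $b$ and $b_k$ are $\mathcal O(\tau)$ in $Q$. By (6.2), the lower part of $b$ is $\mathcal O(\tau^{\theta-1})$ in $Z$, so $[b]\le C$. For $\tau=k^2$, Lemma 5.2 and (6.2) bound the lower part of $b_k-P_kb$ by $Ck^2\tau^{\theta-1}=Ck^{2\theta}$. ∎

**Proposition 6.5.** *It holds that $[\bar w_h]\le C$, uniformly in $h$.*

*Proof.* Write $K=K^<+K^\ge$, splitting the sum at a threshold $\Lambda\ge\lambda_*$. The map $w\mapsto K_\zeta P_{\rm ad}w$ satisfies the hypotheses of the second part of Lemma 6.2 with $M_0=CL^{-2}$ and $M_1=CL^{-1/2-\delta}$. This follows from (4.4) and Lemma 4.3, applied for almost every $x\in\Xi$. Lemma 6.3 then gives

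$$[K^\ge P_{\rm ad}w]\le C\Lambda^{\sigma-a}(1+[w]),\qquad\|K^\ge\|_{Q\to Q}\le C\Lambda^{\sigma-2}. \tag{6.3}$$

Since $(K_\lambda g)''=\lambda^2K_\lambda g-g$, Lemma 3.1 also gives $\|K^<q\|_Z\le C\Lambda^\sigma|q|_I$.

Fix $\Lambda$, independently of $h$, so large that both factors in (6.3) are at most $\alpha/2$. Then

$$w\mapsto-\alpha^{-1}\big(K^\ge P_{\rm ad}w+K^<\bar q_h+b\big)$$

is a contraction on $Q$, and its fixed point is $\bar w_h$. By (6.3) and the bound $[b]\le C$, which does not involve the grid, it maps a closed set $\{[w]\le R\}$ into itself, with $R$ independent of $h$. The fixed point lies in this set. ∎

We compare the discrete control with $r_k=P_{\rm ad}P_k\bar w_h$.

**Lemma 6.6.** *If (ii)$_{\delta/2}$ holds, then $e_k:=K_kr_k+b_k+\alpha P_k\bar w_h$ satisfies $|e_k|_I\le Ck^{2\theta}$.*

*Proof.* We have $e_k=\sum_jT_j\Psi_{\lambda_j}(\bar w_h)+b_k-P_kb$, where

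$$\Psi_\zeta(w)=W_\zeta^\top W_\zeta P_{\rm ad}P_kw-P_kK_\zeta P_{\rm ad}w=W_\zeta^\top W_\zeta\,j(w)+\big(W_\zeta^\top W_\zeta-P_kK_\zeta\big)P_{\rm ad}w .$$

By Lemmas 4.2 and 5.1, the first term on the right is bounded by $Ck^2L^{-3/2}\|w\|_Z$. By Lemma 5.2, (4.4), and Lemma 4.3, the second is bounded by $Ck^2L^{-1/2-\delta}(1+\|w\|_Z)$.

Lemma 6.2 with $M_0=CL^{-2}$ and Proposition 6.5 now give $|\Psi_\zeta(\bar w_h)|_I\le Ck^{2\theta}L^{-a}$. The assertion follows from Lemmas 6.3 and 6.4. ∎

**Theorem 6.7.** *In the cases (a)–(c) of Theorem 6.1, it holds uniformly in $h$ that $|\bar q_h-\tilde q_{kh}|_I\le Ck^2$. For $\sigma=3/2$ in (b) and $\sigma=1$ in (c), the bound is replaced by $C_\varepsilon k^{2-\varepsilon}$.*

*Proof.* Let $F=K_k+\chi N$ and $e=e_k+\chi(Nr_k+G^*\nu_h)$. By (6.1),

$$\alpha(w_{kh}-P_k\bar w_h)=-F(\bar q_{kh}-r_k)-e. \tag{6.4}$$

Since $P_{\rm ad}$ is a projection onto a convex set,

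$$|\bar q_{kh}-r_k|_I^2\le(w_{kh}-P_k\bar w_h,\ \bar q_{kh}-r_k)_Q .$$

As $F\ge0$, we obtain $\alpha|\bar q_{kh}-r_k|_I\le|e|_I$. Then (6.4) gives $|w_{kh}-P_k\bar w_h|_I\le C(1+\|F\|)|e|_I$.

Lemmas 5.1 and 6.2 and Proposition 6.5 yield $|\bar w_h-\pi_kP_k\bar w_h|_I\le Ck^{2\theta}$. By the $L^2$ stability of $\pi_k$,

$$|\bar q_h-\tilde q_{kh}|_I\le Ck^{2\theta}+C(1+\|F\|)\,|e|_I . \tag{6.5}$$

(i) For $\chi=0$, Lemma 6.6 completes the proof.

(ii) For $\chi=1$ and $\sigma=0$, the operator $G_h$ is uniformly bounded. Thus (5.4) and (5.5) give $\|N\|+|G^*\nu_h|_I\le Ck^2$, and (6.5) yields the assertion.

(iii) Let $\chi=1$ and $0<\sigma\le1$, so that $\theta=1$ and $\|\bar w_h\|_Z\le C$. Take $s=1$ if $\sigma<1$, and $s\in(1,2)$ if $\sigma=1$. Put $\omega=(kk_{\min})^{2-2s}\ge1$. Geometric means of the bounds in Lemma 5.3 and (5.4) give

$$|N_\zeta r_k|_I\le Ck^2\omega L^{-s},\qquad\|N_\zeta\|\le C\omega L^{-s}.$$

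By Lemma 6.3, $|Nr_k|_I\le Ck^2\omega$ and $\|N\|\le C\omega$.

Next, (5.7) and (5.6) give $\|A_h^{1/2}\nu_h\|_I\le Ck^2$ and $\|A_h\nu_h\|_I\le Ck_{\min}^{-1}$. By interpolation and (3.2), $|G^*\nu_h|_I\le Ck^2\omega$.

The right-hand side of (6.5) is therefore at most $Ck^2\omega^2$. For $\sigma<1$ we have $\omega=1$. For $\sigma=1$, the grid condition (iii) gives $\omega^2\le Ck^{-\varepsilon}$ if $s$ is close to $1$. ∎

### 6.2. The error due to space discretization

**Theorem 6.8.** *Under Assumptions 1–3, it holds that*

$$|\bar q-\bar q_h|_I+|\bar w-\bar w_h|_I\le Ch^{2-\sigma}.$$

*In Example 2.1(c), with simplicial meshes and $\hat u\in L^2(I,V)$, the bound improves to $C_\varepsilon h^{4-n-\varepsilon}$.*

*Proof.* The argument following (6.4), with $K$ in place of $F$, bounds the left-hand side by $C|G^*(z(\bar q)-z_h(\bar q))|_I$. With $\mathcal D=G^*(S^*-S_h^*)$, we have

$$G^*(z(\bar q)-z_h(\bar q))=\mathcal D(u(\bar q)-\hat u)+G^*S_h^*(u^0-u_h^0)+(\mathcal DSG)^*\bar q-\mathcal D\mathcal D^*\bar q. \tag{6.6}$$

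The error $v=u^0-u_h^0$ solves $A_h^{-1}P_h\partial_tv+v=u^0-R_hu^0$ with $P_hv(0)=0$. Testing with $v$ gives $\|v\|_I\le Ch^2$; cf. [17, Chapter 3].

(i) Extend functions by zero outside $I$ and take Fourier transforms in time. The operators $S^*$ and $S_h^*$ have the symbols $B=(A-i\omega)^{-1}$ and $B_h=(A_h-i\omega)^{-1}P_h$. Galerkin orthogonality gives

$$B-B_h=(1+i\omega B_h)(1-R_h)B .$$

Lemma 3.1 and the inverse inequality yield $|\omega|\,\|G^*B_h\|\le C\min(|\omega|^{\sigma/2},h^{-\sigma})$. Hence

$$|G^*(B-B_h)r|\le|G^*(1-R_h)Br|+Ch^2\min(|\omega|^{\sigma/2},h^{-\sigma})\|r\|\le Ch^{2-\sigma}\|r\|. \tag{6.7}$$

Thus $\|\mathcal D\|\le Ch^{2-\sigma}$, which proves the first assertion.

(ii) In Example 2.1(c), let $0<\beta<2-\sigma$ and $n/p=n/2-\beta$, so that $D(A^{\beta/2})\subset L^p(\Omega)$. Choose $\Xi\subset\Omega_1\Subset\Omega$ with $\Omega_1$ open. The interior estimate of Schatz and Wahlbin [14] states that, for small $h$,

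$$\|v-R_hv\|_{L^\infty(\Xi)}\le C\Big\{|\ln h|\inf_{v_h\in V_h}\|v-v_h\|_{L^\infty(\Omega_1)}+\|v-R_hv\|\Big\}.$$

With interior $W^{2,p}$ regularity, this gives $|G^*(1-R_h)Br|\le C|\ln h|\,h^{2-\sigma+\beta}\|A^{\beta/2}r\|$. The minimum in (6.7) is at most $|\omega|^{\beta/2}h^{\beta-\sigma}$, because $\beta\le\sigma$.

Since $\beta<1$, extension by zero is bounded on $H^{\beta/2}(I,H)$. Therefore $\mathcal D$ has norm at most $C|\ln h|\,h^{2-\sigma+\beta}$ on

$$\mathcal X=H^{\beta/2}(I,H)\cap L^2(I,D(A^{\beta/2})).$$

We have $u^0,\hat u\in\mathcal X$. Moreover, $SG\colon Q\to\mathcal X$ is bounded, because

$$\|(|\omega|+A)^{\beta/2}(A+i\omega)^{-1}G\|\le C\|A^{\beta/2-1}G\|<\infty .$$

Insert these bounds into (6.6) and take $\beta$ close to $2-\sigma$. ∎

## 7. Sharpness of the thresholds

In this section $n=3$, $V=H_0^1(\Omega)$, $x_0\in\Omega$, $f=0$, and $u_0=0$. Let $\varphi_*>0$ be the first eigenfunction of $A$. Suppose that $G^*$ is scalar with $G^*\varphi_*\ne0$, and let $b_0\in C^\infty(\bar I)$ with $b_0(T)=0$. Then the smooth target

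$$\hat u=(b_0'-\lambda_*b_0)\,\varphi_*/G^*\varphi_* \tag{7.1}$$

gives $G^*z(0)=b_0$.

The first example shows that second order is lost at $\sigma=3/2$.

**Theorem 7.1.** *Let $T=4$, $G^*v=v(x_0)$, $q^a=0$, and $q^b=\infty$. For sufficiently large $\alpha$, there is a target (7.1) with the following property. If the cells meeting $[1,2]$ have length at least $k/\kappa$ and $k$ is small, then for both schemes and all $h$,*

$$|\bar q-\tilde q_{kh}|_I\ge ck^2|\ln k|^{1/2}.$$

*Proof.* Let $\Theta(t)=\frac12\int_{|t|}^\infty\Gamma(s)\,ds$, where $\Gamma(s)$ is the Dirichlet heat kernel at $(x_0,x_0)$. Since $\Gamma(s)\asymp s^{-3/2}$ for small $s$, we have $\Theta(t)\asymp|t|^{-1/2}$ on bounded sets. Also, $\Theta$ is smooth away from $0$. By eigenfunction expansion, $\mathcal H=G^*S^*SG$ has the kernel $\Theta(t-s)-\Theta(2T-t-s)$.

Let $J=(1,3)$, let $\Theta_J$ be convolution with $\Theta$ restricted to $J$, and put $\varrho=\Theta(\cdot-1)+\Theta(\cdot-3)$. On $J$ we have $\Theta_J1\le C$ and $\Theta_J\varrho\le C\varrho$. For large $\alpha$, Neumann series give

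$$\frac\varrho{2\alpha}\le y_1:=(\alpha+\Theta_J)^{-1}\varrho\le\frac{2\varrho}\alpha,\qquad y_2:=(\alpha+\Theta_J)^{-1}1\ge\frac1{2\alpha},\qquad\int_Jy_1<2 .$$

Choose $c_0>0$ such that $y=y_1+c_0y_2$ has integral $2$. Define $q$ by $q''=\delta_1+\delta_3-y\mathbf 1_J$ and $q=0$ on $[0,1]$. Since $y$ is symmetric about $t=2$, the function $q$ is Lipschitz, positive on $J$, and zero elsewhere.

On $J$ we have $(\alpha q+\Theta*q)''=-c_0$. Hence $F=\alpha q+\mathcal Hq$ agrees on $J$ with some $F_0\in C^\infty(\bar I)$. As $\mathcal Hq\in C^1$, the difference $F-F_0$ has left derivative $-\alpha$ at $t=1$ and right derivative $\alpha$ at $t=3$. It is therefore nonnegative near $\bar J$.

Let $0\le\psi\le1$ be a smooth cutoff, equal to one near $\bar J$ and compactly supported in a part of $I$ where $F\ge F_0$. The function $b_0=-\psi F_0-(1-\psi)F$ is smooth and vanishes at $T$. Moreover,

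$$\alpha q+\mathcal Hq+b_0=\psi(F-F_0)$$

is nonnegative and vanishes on $J$. Thus $\bar q=q$ for the target (7.1).

On each half of a cell, $\tilde q_{kh}$ is the positive part of an affine function. It is therefore affine on a subinterval of $I_m$ of length $k_m/4$. For $I_m\subset(1,2)$, we have $-\bar q''\ge c(t_m-1)^{-1/2}$ on $I_m$. Taking second differences on that subinterval shows that the squared error on $I_m$ is at least $ck^5/(t_m-1)$. Summation gives $ck^4|\ln k|$. ∎

The second example shows that the exact scheme loses second order beyond $\sigma=1$. A kink of the control excites Crank–Nicolson oscillations in the stiff modes, and the exact tracking term penalizes them.

**Theorem 7.2.** *Let $1<\sigma<3/2$. There are a problem with $U=\mathbb R^2$, satisfying Assumptions 1–3 on quasi-uniform meshes, a point $\bar t\in I$, and $d_0>0$ with the following property. Suppose that*

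- *the grid satisfies (i), (ii)$_{3/4}$, and (iii);*
- *the cells meeting $[\bar t-d_0,\bar t+d_0]$ have length $k$, and $\bar t$ is the midpoint of one of them;*
- *$k$ is small and $h^{2-\sigma}\le k^2$.*

*Then the exact scheme satisfies*

$$|\bar q-\tilde q_{kh}|_I\ge ck^{1+1/\sigma}.$$

Such grids are obtained by attaching graded pieces to a uniform one. On them, the midpoint scheme has error $\mathcal O(k^2)$ by Theorem 6.1(b).

*Proof.* (i) *The problem.* Let $g(x)=|x-x_0|^{-3/2-\sigma}$, and let both components of $G^*v$ equal $(g,v)$. We impose $q_1\ge0$ and leave $q_2$ free. Splitting the integral at a suitable radius gives

$$|(g,v)|\le C\|v\|_{L^\infty(\Omega)}^{2\sigma/3}\|v\|^{1-2\sigma/3},$$

which implies (2.1) and (3.1).

Both components of $\bar w$ equal one function $w$. Choose the target by (7.1), for the functional $(g,\cdot)$, with $b_0=-\alpha w_0$ and $w_0=(T-t)(t-T/2)$. Here $\theta=1$. Lemma 6.4 and (6.3) with $\Lambda=\lambda_*$ show, for large $\alpha$, that $\|\bar w_h+b/\alpha\|_Z\le C/\alpha$. Letting $h\to0$ gives $\|w-w_0\|_Z\le C/\alpha$.

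We fix $\alpha$ so large that $w$ has exactly one zero $\bar t$ in $[T/3,2T/3]$, lying in the interior, with $w'(\bar t)>0$. The total input $\bar p=\bar q_1+\bar q_2=w_++w$ then satisfies

$$\bar p''=w'(\bar t)\,\delta_{\bar t}+\text{an }L^2\text{ function} \tag{7.2}$$

on a neighborhood of some interval $[\bar t-d_0,\bar t+d_0]$. We call the cells meeting this interval the window.

(ii) *Consequences of a small error.* Let $E=|\bar q-\tilde q_{kh}|_I+k^2$, and let $p_k$ be the sum of the components of $\bar q_{kh}$. The second component of $\tilde q_{kh}$ is not truncated. An inverse estimate gives $|v|_I\le C|\pi_kv|_I$ for cellwise constant $v$. Together with Theorem 6.8 and Lemma 5.1, this yields

$$|w_{kh}-P_k\bar w_h|_I\le CE .$$

Thus $|\bar q_{kh}-r_k|_I\le CE$. On the window, $p_k$ differs from the midpoint values $p_m^*=\bar p(t_m^*)$ by at most $CE$ in $L^2$.

By (5.5), $\|A_h\nu_h\|_I\le Ck^2\|A_hP_h\varphi_*\|\le Ck^2$. Hence (6.4) and Lemma 6.6 give $|N\bar q_{kh}|_I\le CE$. Writing $G_j=(g,\varphi_j)$ and $y_j=N_{\lambda_j}p_k$, we have

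$$\Big\|\sum_jG_j^2y_j\Big\|_2\le CE,\qquad\sum_jG_j^2\|y_j\|_2\le Ck_{\min}^{-2}. \tag{7.3}$$

The second bound follows from (5.4), $\sum_jG_j^2\lambda_j^{-2}\le C$, and $\|p_k\|_2\le C$.

(iii) *A local identity.* Renumber the cells so that $\bar t=t_0^*$, and use the pairing $k\sum_m v_mv'_m$ for sequences $v,v'$. Put

$$(\partial v)_m=\frac{v_m-v_{m-1}}k,\qquad(\mathcal L_jv)_m=(\partial v)_m+\lambda_j\frac{v_m+v_{m-1}}2,\qquad\Delta_k=-k^2\partial^\top\partial .$$

These operators and their transposes commute. Let $\psi$ be supported in the window, at least two cells away from its ends. The scheme maps the input $\mathcal L_j\mathcal L_j^\top\psi$ to the nodal values $\mathcal L_j^\top\psi$. With $v$ the nodal values of $S_{k,\lambda_j}p_k$, we therefore get

$$(y_j,\mathcal L_j\mathcal L_j^\top\psi)=\tfrac{k^2}{12}(\partial v,\partial\mathcal L_j^\top\psi)=-\tfrac1{12}(\Delta_kp_k,\psi). \tag{7.4}$$

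(iv) *The test sequence.* Set $\Lambda=k^{-2/\sigma}$ and $\tau=k^2\Lambda$, so that $k\ll\tau\ll1$. For $s\in[1,2]$, the sequence $e^{im(\pi+sk/\tau)}$ is an eigenvector of $\mathcal L_j\mathcal L_j^\top$ with eigenvalue

$$l_j(s)=\frac4{k^2}\cos^2\frac{sk}{2\tau}+\lambda_j^2\sin^2\frac{sk}{2\tau}\asymp\frac{k^2}{\tau^2}(\Lambda^2+\lambda_j^2).$$

Each derivative of $l_j$ is bounded by a constant times $l_j$. The same then holds for $1/l_j$ and for $l=\sum_jG_j^2/l_j$.

Testing with a bump function of radius $\Lambda^{-1/2}$ at $x_0$ gives $\|(A-i\Lambda)^{-1}g\|\ge c\Lambda^{\sigma/2-1}$. By (6.7) and $h^{2-\sigma}\le k^2$, it follows that

$$\sum_j\frac{G_j^2}{\Lambda^2+\lambda_j^2}\ge c\Lambda^{\sigma-2},\qquad\text{and so}\qquad l\ge ck^2\Lambda^\sigma=c .$$

Fix $X\in C_c^\infty(1,2)$ with integral one, and define

$$(\psi_m,\ \xi_m,\ \psi_{j,m})=\int_1^2\Big(1,\ \frac1l,\ \frac1{l\,l_j}\Big)X(s)\,e^{im(\pi+sk/\tau)}\,ds .$$

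Then $\sum_jG_j^2\psi_j=\psi$, $\mathcal L_j\mathcal L_j^\top\psi_j=\xi$, and $\psi_m=1$ for $m=0$. Integration by parts gives, for every $R$,

$$|\psi_m|+|\xi_m|+l_j(1)|\psi_{j,m}|\le C_R(1+|m|k/\tau)^{-R}.$$

Denote by a superscript $c$ the truncation to $|m|k\le d_0/2$. Since $\|\mathcal L_j\mathcal L_j^\top\|\le C(\tau/k)^2l_j(1)$, the norm of $\mathcal L_j\mathcal L_j^\top\psi_j^c-\xi^c$ is smaller than any power of $k$, uniformly in $j$. Also $\|\psi^c\|_2+\|\xi^c\|_2\le C\tau^{1/2}$.

Apply (7.4) to $\psi_j^c$, multiply by $G_j^2$, and sum over $j$. With (7.3), the grid condition (iii), and the bound for $p_k-p^*$, we obtain

$$|(\Delta_kp^*,\psi^c)|\le C\tau^{1/2}E+Ck^3 .$$

On the other hand, $(\Delta_kp^*)_m$ is $k$ times the integral against $\bar p''$ of the hat function of height one and half-width $k$ at $t_m^*$. By (7.2),

$$(\Delta_kp^*,\psi^c)=k^2\big(w'(\bar t)+\mathcal O(\tau^{1/2})\big).$$

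Consequently $E\ge ck^2\tau^{-1/2}=ck^{1+1/\sigma}$. Since $1+1/\sigma<2$, the summand $k^2$ in $E$ can be dropped for small $k$. ∎
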